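# A Short Proof for Budgeted Influence Maximization with Multiple Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A social platform that promotes several products must choose initial adopters for each, although every user accepts few recommendations and every advertiser has a budget. Du, Liang, Balcan and Song showed that a threshold greedy algorithm obtains roughly a $\max\{k_a,1\}/(2k+2)$ fraction of the optimal influence when $k_a$ of the $k$ budgets are active, even if influence can only be estimated.

We give a short, elementary proof of this theorem, with the same algorithm, constants, estimation error and number of evaluations. One inequality compares an element that has just become infeasible with any element selected before it, and this inequality handles both users and budgets. The factor of roughly $1/3$ for uniform costs follows along the way.

## 1 Introduction

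Viral marketing relies on a few initial adopters to carry a product through a social network. When many campaigns share one platform, two kinds of limits restrict the choice of adopters:

- **User constraints:** each person can be offered only a few products.
- **Product constraints:** each adopter has a price, paid from that product's budget.

Du et al. (2013a) model this as submodular maximization under one matroid and $k$ knapsack constraints on disjoint groups. Their main theorem, which reappears in Du et al. (2017), gives an approximation factor that grows with the number of active budgets. Their proof partitions the optimal solution according to the greedy step that excludes each element. It bounds the prefix sums of the part sizes by comparing maximal independent sets, and turns these counts into values by linear programming duality. It then treats budgets product by product, carrying estimation errors through both arguments.

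We build on several earlier ideas. The greedy factor $1/(P+1)$ for $P$ matroids is due to Fisher et al. (1978), and Călinescu et al. (2011) prove it by charging at most $P$ optimal elements to each greedy element. Badanidiyuru and Vondrák (2014) combine gain and density thresholds and distinguish runs by whether a knapsack overflows. Their factor $1/(P+2k+1)$ does not grow with $k_a$. The observation that each active budget earns about half the density threshold belongs to Du et al. (2013a). Feldman et al. (2020) use the overflow distinction to search for a density threshold, and our choice of threshold is in the same spirit.

Our contribution is a shorter route to the theorem:

- We charge the $r$-th blocked optimal element directly to the $\lceil r/P\rceil$-th selected element. One use of the exchange axiom replaces the partition, the comparison of maximal sets and the duality lemma.
- We reason about the estimates that the algorithm actually sees. These telescope exactly, so the budget argument needs no error terms, no submodularity and no additivity across products.
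- We take the last density threshold whose run earns about half that threshold. The failure of the next run then bounds the optimum.

The proof also avoids a gap. The original bounds one error term by treating the greedy solution as a maximal independent set, which the density test can prevent.

Sections 2 and 3 recall the problem and the algorithm. Section 4 presents the guarantees, and Appendix A contains the complete proofs.

## 2 Problem Formulation

### 2.1 Timing and Multiple Products

Let $\mathcal L$ be a set of $k$ products and $\mathcal V$ a set of users, and put $N=k|\mathcal V|$. The ground set $\mathcal Z\subseteq\mathcal L\times\mathcal V$ lists the possible assignments, and $\mathcal Z_i$ consists of those for product $i$. This product spreads over a network $(\mathcal V,\mathcal E_i)$ with random transmission times. Let $\sigma_i(R,T_i)$ be the expected number of users reached from the sources $R$ by time $T_i$. The objective is

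$$f(S)=\sum_{i\in\mathcal L}a_i\,\sigma_i(\{j:(i,j)\in S\},T_i),$$

with positive weights scaled so that $\min_i a_i=1$.

For fixed transmission times, the number of users reached is a coverage function, and every source reaches itself. Thus $f$ is monotone and submodular, with

$$f(\emptyset)=0,\qquad f(S)\ge |S|. \tag{1}$$

The original proof also uses (1), and we need no other property of $f$. We write $S+z=S\cup\{z\}$ and $f(z\mid S)=f(S+z)-f(S)$.

### 2.2 User and Product Constraints

The limits on the number of products per user form a matroid, and we allow arbitrary matroids. Subsets of independent sets are independent. The *exchange axiom* says that if $X,Y$ are independent and $|Y|>|X|$, then $X+y$ is independent for some $y\in Y\setminus X$.

Each assignment has a cost $c(z)\in[0,1]$, measured as a fraction of its product's budget. We write $c(S)=\sum_{z\in S}c(z)$.

### 2.3 Overall Problem Formulation

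A set $S$ is *feasible* if it is independent in each of $P$ given matroids and $c(S\cap\mathcal Z_i)\le1$ for all $i$. Elements that are infeasible on their own are removed in advance, and we assume that some element remains. Let $O$ be a feasible set maximizing $f$. Note that $c(O)\le k$.

The **general case** has $P=1$. With **uniform cost**, each budget merely limits the number of adopters. The budgets then form a second matroid, so we take $P=2$ and $c\equiv0$.

## 3 Algorithm

We recall the algorithm of Du et al. (2013a). Fix $0<\delta\le1/2$ and $\epsilon=\delta/16$. The algorithm accesses $f$ through an estimate $\hat f$, not necessarily submodular, such that

$$\hat f(\emptyset)=0,\qquad |\hat f(S)-f(S)|\le\epsilon\quad\text{for all }S.$$

By (1), $\hat f(S)\le(1+\epsilon)f(S)$. Put $d=\max_z\hat f(\{z\})$ and $\eta=\delta d/N$.

> **Algorithm 1 (enumerating densities).**
> 1. Form the *grid* of values $\rho=(1+\delta)^j d/(k+1)$, for integers $j\ge0$ with $(1+\delta)^j\le N$.
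> 2. Compute $S_\rho$ for each grid value by Algorithm 2, and return the set with the largest estimate.

> **Algorithm 2 (threshold greedy at density $\rho$).**
> 1. Let $w_0$ be the largest $\hat f(\{z\})$ among elements with $\hat f(\{z\})\ge\rho c(z)$, or $0$ if there is none.
> 2. Let $w_t=w_0/(1+\delta)^t$ up to the first index $L\ge0$ with $w_L\le\eta$. Let $w_{L+1}=0$ and $G=\emptyset$.
> 3. In *pass* $t=0,\dots,L+1$, scan the elements $z\notin G$. Call $z$ a *candidate* if $G+z$ is feasible and $\hat f(z\mid G)\ge\rho c(z)$. Add a candidate to $G$ if $\hat f(z\mid G)\ge w_t$.
> 4. Return $S_\rho=G$.

**Remark 1.** Du et al. state no range for $\delta$. Their last step, setting $\epsilon=\delta/16$, calls for $(1+2\delta)(1+\delta/2)\le1+3\delta$, which is the range $\delta\le1/2$ used here.

**Remark 2.** Running times follow their accounting for the estimator ConTinEst (Du et al., 2013b). Preparation takes expected time $\tilde{\mathcal O}((|\mathcal E^*|+|\mathcal V|)/\delta^2)$, where $|\mathcal E^*|=\max_i|\mathcal E_i|$, and each marginal gain takes $\tilde{\mathcal O}(1/\delta^2)$. Like them, we take the estimator's accuracy and costs as given. These figures count preparation per network and suppress the dependence of the sample size on variance and seed-set size. Our bounds on the number of evaluations do not depend on this accounting.

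## 4 Theoretical Guarantees

Fix a run of Algorithm 2 with output $S$. For $g\in S$, let $v(g)$ be its estimated marginal gain when selected, and write $v(A)=\sum_{g\in A}v(g)$. The density test and telescoping give

$$v(g)\ge\rho c(g)\ge0,\qquad v(S)=\hat f(S). \tag{2}$$

If $\rho\le d$, the best singleton passes the density test. Then $w_0=d$ and pass $0$ selects at least one element, so

$$\rho\le d\quad\Longrightarrow\quad\hat f(S)\ge d. \tag{3}$$

Regard Step 1 as pass $-1$, with $G=\emptyset$ and $w_{-1}=w_0$, in which nothing is selected. In every pass, a candidate that is left out has estimated gain at most that pass's threshold.

**Definition.** An element $z\notin S$ is *blocked* in pass $t$ if it was a candidate in pass $t-1$, but $G+z$ is infeasible when pass $t$ reaches it. Let $G_z$ be the set $G$ at that moment, and let $e(z)$ be the estimated gain of $z$ in pass $t-1$. The budget of product $i$ is *active* if $G_z+z$ exceeds it for some blocked $z\in\mathcal Z_i$. Let $k_a$ be the number of active budgets.

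Du et al. (2013a) leave "active" informal. Appendix B compares our definition with their usage.

The key inequality is that, for every blocked $z$ and **every** $g\in G_z$,

$$\boxed{\ \rho c(z)\le e(z)\le\max\{(1+\delta)v(g),\ \eta\}.\ } \tag{4}$$

Indeed, $z$ was an unselected candidate in pass $t-1$, so $\rho c(z)\le e(z)\le w_{t-1}$. If $t=L+1$, then $w_{t-1}\le\eta$. Otherwise $w_{t-1}\le(1+\delta)w_t\le(1+\delta)v(g)$, since $g$ was selected no later than pass $t$.

### 4.1 Uniform Cost

**Intuition.** A matroid cannot block $r$ optimal elements until at least $r$ elements have been selected. By (4), any of these earlier selections can pay for the element just blocked.

**Theorem 1** (Du et al., 2013a). *With uniform cost, Algorithm 2 at $\rho=0$ returns a set $S$ with $f(S)\ge\frac{1-2\delta}{3}f(O)$. It makes $\mathcal O(\frac N\delta\log\frac N\delta)$ evaluations, so its expected time under Remark 2 is $\tilde{\mathcal O}\big(\frac{|\mathcal E^*|+|\mathcal V|}{\delta^2}+\frac{|\mathcal L||\mathcal V|}{\delta^3}\big)$.*

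**Analysis.** Every optimal element that the algorithm misses either fails the density test or is blocked. Those of the first kind are paid for by their costs, and those of the second kind by selected elements. This works for any $P$ and $\rho\ge0$.

**Claim 1.** *If $k_a=0$, then*

$$(1-2\epsilon)f(O)\le f(S)+\rho c(O)+P\big[(1+\delta)\hat f(S)+\delta d/2\big].$$

Theorem 1 follows by taking $P=2$ and $\rho=0$.

### 4.2 General Case

**Intuition.** Each active budget earns about $\rho/2$. A run that earns less than this in total has no active budget, so Claim 1 bounds the optimum by about $(k+1)\rho$. We use the last run that does earn this much.

**Theorem 2** (Du et al., 2013a). *In the general case, some grid value $\rho$ satisfies*

$$f(S_\rho)\ge\frac{\max\{k_a,1\}}{(2|\mathcal L|+2)(1+3\delta)}\,f(O),$$

*where $k_a$ counts the active budgets of that run. The output of Algorithm 1 satisfies the same bound. The algorithm makes $\mathcal O(\frac N{\delta^2}\log^2\frac N\delta)$ evaluations, so its expected time under Remark 2 is $\tilde{\mathcal O}\big(\frac{|\mathcal E^*|+|\mathcal V|}{\delta^2}+\frac{|\mathcal L||\mathcal V|}{\delta^4}\big)$.*

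**Analysis.** At an active budget, the selected elements and the blocked element together cost more than $1$, so their estimated gains total more than $\rho$. By (4), the blocked element cannot account for much more than half of this.

**Claim 2.** *Every grid value $\rho$ satisfies $\hat f(S_\rho)\ge k_a\,\rho/(2+\delta)$.*

Theorem 2 follows by applying Claim 2 at one grid value and Claim 1 at the next.

## 5 Conclusion

Both guarantees follow from comparing a blocked element with an earlier selection. Since the proof never separates the objective by product, it also allows products to interact, provided that the objective is monotone and submodular and satisfies (1).

## Appendix A Complete Proofs

### A.1 Uniform Cost

**Proof of Claim 1.** The last pass selects every candidate. Hence each $o\in O\setminus S$ has a first pass, counting from $-1$, in which it is not a candidate. If it is feasible to add $o$ at that moment, its estimated gain is below $\rho c(o)$. Otherwise the pass is not $-1$, and $o$ is blocked.

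List the blocked elements of $O$ as $o_1,\dots,o_m$, in the order of blocking. By submodularity, $f(o\mid S)\le\hat f(o\mid G)+2\epsilon$ for every $G\subseteq S$. Therefore

$$f(O)\le f(S)+\sum_{o\in O\setminus S}f(o\mid S)\le f(S)+\rho c(O)+\sum_{r=1}^m e(o_r)+2\epsilon|O|. \tag{5}$$

Since no budget is active, each of $o_1,\dots,o_r$ violates a matroid constraint when added to $G_{o_r}$. At least $\lceil r/P\rceil$ of them violate the same one. These lie in $O$ and so form an independent set. The exchange axiom now gives $|G_{o_r}|\ge\lceil r/P\rceil$.

We may thus apply (4) to $o_r$ and the $\lceil r/P\rceil$-th selected element. Each selected element is used at most $P$ times, so

$$\sum_{r=1}^m e(o_r)\le P(1+\delta)\hat f(S)+m\eta.$$

Finally, $m\le\min\{P|S|,\,N-|S|\}\le PN/2$, so $m\eta\le P\delta d/2$. Substitute into (5) and use $|O|\le f(O)$. ∎

**Proof of Theorem 1.** Here $k_a=0$, and (3) gives $d\le\hat f(S)$. By Claim 1,

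$$(1-2\epsilon)f(O)\le f(S)+(2+3\delta)\hat f(S)\le3(1+\delta)(1+\epsilon)f(S).$$

Hence $3f(S)\ge(1-\delta-3\epsilon)f(O)\ge(1-2\delta)f(O)$. Since $w_0\le d$, any run of Algorithm 2 has $\mathcal O(\frac1\delta\log\frac N\delta)$ passes, each with $\mathcal O(N)$ evaluations. User limits and budgets are checked in constant time with counters. ∎

### A.2 Non-uniform Cost

**Proof of Claim 2.** Let $z$ witness that budget $i$ is active, and put $A=G_z\cap\mathcal Z_i$. Then $c(A)+c(z)>1$, so $A$ is nonempty. In particular $|\mathcal V|\ge2$, which gives $N\ge k+1$ and $\eta\le d/(2k+2)\le\rho/2$. By (2) and (4),

$$\rho<\rho c(A)+\rho c(z)\le v(A)+\max\{(1+\delta)v(A),\ \rho/2\}.$$

Whichever term attains the maximum, $v(A)>\rho/(2+\delta)$. The sets $A$ for different products are disjoint subsets of $S_\rho$, so summing and using (2) proves the claim. ∎

**Proof of Theorem 2.** Call a grid value $\rho$ *good* if $\hat f(S_\rho)\ge\rho/(2+\delta)$. By (3), every grid value at most $d$ is good, including the first. Let $\rho$ be the largest good value. Together with Claim 2, this gives

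$$\hat f(S_\rho)\ge\max\{k_a,1\}\,\frac{\rho}{2+\delta}. \tag{6}$$

We show that $\rho'=(1+\delta)\rho$ satisfies

$$(1-3\epsilon)f(O)\le(k+1+\delta/2)\,\rho'. \tag{7}$$

If $\rho'$ lies beyond the grid, then $(k+1)\rho'>Nd\ge\sum_{o\in O}\hat f(\{o\})\ge(1-\epsilon)f(O)$, by submodularity and (1). Otherwise $\rho'$ is a grid value that is not good. Then $d<\rho'$, and by Claim 2 its run has no active budget. Claim 1 with $P=1$ yields

$$(1-2\epsilon)f(O)\le\epsilon+(2+\delta)\hat f(S_{\rho'})+k\rho'+\delta d/2\le\epsilon+(k+1+\delta/2)\rho',$$

and (7) follows because $f(O)\ge1$.

Let $S$ be either $S_\rho$ or the output of Algorithm 1, so that $(1+\epsilon)f(S)\ge\hat f(S_\rho)$. Combining (6), (7) and $k+1+\delta/2\le(k+1)(1+\delta/4)$, we obtain

$$f(S)\ge\frac{\max\{k_a,1\}}{(2k+2)\,\varphi(\delta)}f(O),\qquad \varphi(\delta)=\frac{(1+\delta)(1+\frac\delta2)(1+\frac\delta4)(1+\frac\delta{16})}{1-\frac{3\delta}{16}}.$$

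The power series of $\varphi$ has nonnegative coefficients, so $\varphi$ is convex on $[0,\frac12]$. Since $\varphi(0)=1$ and $\varphi(\frac12)=\frac{4455}{1856}<\frac52$, we have $\varphi(\delta)\le1+3\delta$ on this interval.

The grid has $\mathcal O(1+\frac1\delta\log N)$ values, and each run makes $\mathcal O(\frac N\delta\log\frac N\delta)$ evaluations. This gives the stated cost. ∎

## Appendix B The Meaning of an Active Budget

This appendix is not used in the proofs. Du et al. (2013a) treat a budget as active once it alone stops some element $z$ from being added. Take the first pass in which this $z$ is over budget. One pass earlier, it satisfied the budget and the matroid. Provided that it also passed the density test then, it was a candidate, and the budget is active in our sense.

For exact values, or any submodular $\hat f$, the proviso holds automatically, so our $k_a$ is at least theirs. For arbitrary $\hat f$, their proof assumes it implicitly, by inferring from the earlier rejection of $z$ that its gain was below the earlier threshold.

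Their bound for a single budget fails without this assumption. Take one product, a large $\rho$ and an additive $f$ on two elements $z,g$, scanned in that order, with

$$f(\{z\})=\rho,\quad c(z)=1,\qquad f(\{g\})=1,\quad c(g)=1/\rho.$$

Let $\hat f=f$, except that $\hat f(\{z\})=\rho-\epsilon$. Then $z$ first fails the density test, and $g$ is selected. In the next pass only the budget stops $z$, yet the product earns $1$ rather than about $\rho/2$.
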